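# Quantile Forward Regression Matches the Best Subset at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forward regression with the unsmoothed sample check loss in a high-dimensional linear quantile model that may be misspecified. We prove that after $O(s)$ steps its prediction loss is at most that of the best $s$ covariates, with leading constant one, plus an explicit remainder. For Gaussian covariates and $p\ge n$, the remainder is of order $s\log p/n$ whenever this quantity is small. This is the minimax rate, and the response may depend on all covariates in a nonlinear and heteroskedastic way. For general bounded covariates, the same rate holds for $s\lesssim(n/\log p)^{1/2}$, and the remainder vanishes for $s=o((n/\log p)^{2/3})$. These results strengthen the asymptotic efficacy theorem of Chen (2022), which gives no rate and requires $s=o(\log p)$. We also obtain adaptive bounds for data-driven stopping rules. The main tool is a comparison principle that cancels the kinks of the sample loss between competing covariates.

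Keywords: Forward regression; Misspecification; Oracle inequality; Quantile regression

JEL classification: C13, C21, C55

## 1 Introduction

Quantile regression, introduced by Koenker and Bassett (1978), describes how covariates affect different parts of the distribution of a response. When the number of covariates $p$ exceeds the sample size $n$, a natural goal is to predict as well as the best set of $s$ covariates. Searching over all such sets is expensive. Forward regression instead adds one covariate at a time, choosing the one that lowers the refitted loss the most.

Chen (2022) analyzes this algorithm under misspecification. Theorem 4.2 of that paper states that the sample loss after $K$ steps exceeds the best $s$-sparse population loss by at most $o_p(1)$, provided that

$$s/K\to0,\qquad K/\log p\to0,\qquad s^2K^2\log p/n\to0. \tag{1}$$

No rate is given. If $p$ is polynomial in $n$, these conditions allow only $o(\log n)$ relevant covariates.

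In this paper, we prove finite sample oracle inequalities for the same algorithm. With $\eta=\log(p\vee n)/n$, the results compare as follows.

| Result | Covariates | Steps | Growth condition | Excess loss |
|---|---|---|---|---|
| Chen (2022), theorem 4.2 | bounded | $K/s\to\infty$ | (1) | $o_p(1)$ |
| Theorem 3.1 | bounded | $K=C_0s$ | $s^{3/2}\eta\le c$ | $C(s\eta+s^3\eta^2)$ |
| Theorem 3.2 | Gaussian | $K=C_0s$ | $s\eta\le c$ | $Cs\eta$ |

Our bounds concern out-of-sample loss, and they imply the in-sample conclusion of Chen (2022). Theorem 3.2 also covers a class of independent non-Gaussian covariates, including uniform ones.

The obstacle is that the sample check loss is piecewise linear. A fit with $k$ covariates typically interpolates $k$ observations, which creates a kink of order $k/n$ in the direction of a new covariate. Near the optimal error level, the slopes to be detected are of order $\sqrt\eta$. Once $k\gg\sqrt{n\log p}$, the kink is larger than these slopes. The usual argument for greedy methods, which moves along one coordinate, then guarantees no progress.

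For theorem 3.2 we avoid bounding the sample gain of a step. We show that, up to small errors in slope, the refitted loss along a candidate covariate is the sum of a linear term and an even function. The even function may be very irregular, but it is the same for all candidates, so it cancels when two candidates are compared. A transport inequality shows that the slope errors are small at most steps of every possible selection path.

Section 2 sets out the model and the algorithms. Section 3 gives the non-asymptotic results, section 4 gives their asymptotic consequences, and section 5 concludes. The proofs are in the appendix.

### Relevant literature

For smooth losses, greedy selection is studied by Shalev-Shwartz et al. (2010), Zhang (2011) and Elenberg et al. (2018). In particular, Zhang (2011) shows that $O(s)$ steps of orthogonal matching pursuit suffice, with no logarithmic factor in the accuracy. Kozbur (2020) obtains the rate $s\log p/n$ for least squares forward selection. These arguments use smoothness of the sample objective. Aravkin et al. (2014) apply such arguments to a Huberized check loss, with step counts that diverge as the smoothing is removed.

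For the check loss itself, the closest work is Chen (2022). Honda and Lin (2023) prove screening consistency for forward selection. Ma et al. (2017) and Chen and Lee (2024) prove screening results based on quantile partial correlations. The rate $s\log p/n$ is known in correctly specified sparse models for $l_1$-penalized and $l_0$-penalized quantile regression; see Belloni and Chernozhukov (2011) and Chen and Lee (2020). To our knowledge, an oracle inequality at this rate has not been established for quantile forward regression.

### Notations

Let $\rho_\tau(u)=u\psi_\tau(u)$, where $\psi_\tau(u)=\tau-1(u<0)$. We write $E_n$ for the sample average, $\|\cdot\|$ for the Euclidean or operator norm, and $S\cup j$ for $S\cup\{j\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We take $n,p\ge2$ and put
$$q=p\vee n,\qquad \eta=\frac{\log q}{n}.$$
The positive constants $c,C$ may change between occurrences. They depend only on the constants in the assumptions.

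## 2 Model framework and quantile forward regression

### 2.1 Linear quantile approximation

We observe $(y_i,x_i)\in\mathbb R\times\mathbb R^p$ for $i=1,\dots,n$, and fix $\tau\in(0,1)$. Define
$$l(\beta)=E\rho_\tau(y-x^T\beta),\qquad l_n(\beta)=E_n\rho_\tau(y-x^T\beta).$$
For $S\subseteq\{1,\dots,p\}$, let $\mathbb R^S$ be the space of coefficient vectors supported on $S$. An intercept is optional. If it is used, it belongs to every $x_S$ and every $\mathbb R^S$, and it is not counted in $|S|$.

Let $\beta_S$ and $\hat\beta_S$ minimize $l$ and $l_n$ on $\mathbb R^S$. Our benchmark is
$$l_s^*=\min_{|T|\le s}l(\beta_T).$$
The conditional quantile of $y$ need not be linear or sparse.

### 2.2 Quantile forward regression algorithms

**Algorithm 1** ($K$-step quantile forward regression, $K\le p$).

1. Start from $S_0=\emptyset$.
2. For $k=0,\dots,K-1$, choose $\hat\jmath\notin S_k$ to minimize $l_n(\hat\beta_{S_k\cup\hat\jmath})$, and put $S_{k+1}=S_k\cup\hat\jmath$.
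3. Output $\hat\beta_{S_K}$.

All ties may be broken arbitrarily. The gain available at $S$ is
$$\Gamma(S)=l_n(\hat\beta_S)-\min_{j\notin S}l_n(\hat\beta_{S\cup j}).$$
Given a cap $\bar K\le p$ and a number $t>0$, we consider two stopping rules.

- The *information criterion* takes $\hat K$ to minimize $l_n(\hat\beta_{S_k})+tk$ over $0\le k\le\bar K$.
- The *$t$-threshold rule* takes the first $k<\bar K$ with $\Gamma(S_k)\le t$, and takes $\bar K$ if there is none.

## 3 Non-asymptotic properties for quantile forward regressions

### 3.1 Assumptions and preliminary lemmas

The first three assumptions are maintained throughout.

**Assumption 1.** *The observations are i.i.d., and $E|y|\le\bar c$.*

**Assumption 2.** *(Density and eigenvalues) For $|S|\le2K$, the response has a conditional density $f(\cdot|x_S)\le\bar f$, and $\|Ex_Sx_S^T\|\le\bar\lambda$.*

**Assumption 3.** *(Local growth) There is $\mu>0$ such that, for $|S|\le2K$, the minimizer $\beta_S$ exists and*
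$$l(\beta)-l(\beta_S)\ge\mu\|\beta-\beta_S\|^2\quad\text{for }\beta\in\mathbb R^S,\ \|\beta-\beta_S\|\le1.$$

In addition, we impose one of the next two assumptions.

**Assumption 4.** *(Bounded covariates) $\max_j|x_j|\le\bar x$.*

**Assumption 5.** *(Gaussian-type covariates)*

*(i) Either the covariates are jointly Gaussian with mean zero, or $x_j=\chi(\gamma_j)$ with $\gamma_j$ i.i.d. standard normal. In the second case, $\chi$ is a fixed odd, strictly increasing, Lipschitz function with $E\chi(\gamma_j)^2=1$.*

*(ii) For $|S|\le2K$, the density $f(\cdot|x_S)$ is locally absolutely continuous on $\mathbb R$, and $E\int f'(v|x_S)^2dv\le\bar f_1$.*

Assumptions 1–4 cover the setting of Chen (2022). In particular, assumption 3 is the restricted strong concavity in lemma 3.1 of that paper, used only near $\beta_S$.

Assumption 5 defines a different class, which permits substantial misspecification. For example, let $x$ be centered Gaussian with sparse eigenvalues bounded above and below, and let
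$$y=m(x)+\sigma(x)\varepsilon.$$
Here $m$ and $\sigma$ are arbitrary measurable functions with $E|m|\le C$ and $c\le\sigma\le C$. The independent error is normal, Laplace, or Student with more than one degree of freedom.

In this example, the density conditions pass from $x$ to $x_S$ by Jensen's inequality. The vectors $\beta_S$ are bounded because $l(\beta)\ge\min(\tau,1-\tau)(E|x^T\beta|-E|y|)$. For bounded sparse $\beta$, the density $f(x^T\beta|x)$ is bounded below outside an event of any prescribed small probability. The restricted Hessian is therefore bounded below, which gives assumption 3.

Define
$$\delta^2=\begin{cases}K\eta+K^3\eta^2&\text{under assumption 4},\\ K\eta&\text{under assumption 5}.\end{cases}$$
The probabilistic lemmas assume that $\delta\le c$ for a sufficiently small $c$. A statement holds *with high probability* (w.h.p.) if, for every fixed $m\ge1$, its constants can be chosen so that it fails with probability at most $q^{-mK}$. This property is preserved under a union bound over $q^{CK}$ statements.

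Fix a nonrandom set $T$ with $|T|\le K$, and write $b=\beta_T$. For $|S|\le K$, put
$$\Delta(S)=l(\beta_S)-l(b),\qquad N(S)=\sum_{j\in T\setminus S}b_j^2,\qquad A(S)=\sum_{j\in T\setminus S}|b_j|.$$
The first two lemmas are deterministic. The second plays the role of the step count in Zhang (2011).

**Lemma 3.1.** *There is a constant $\nu>0$ such that*
$$\Delta(S)+\nu N(S)\le\sum_{j\in T\setminus S}|b_j|\,|\partial_jl(\beta_S)|.$$
*If $\Delta(S)\ge0$, then also $\Delta(S)+\|\beta_S-b\|^2\le CN(S)$.*

**Lemma 3.2.** *Let $P_0\ge\dots\ge P_K>0$ and $a,D>0$. For any sets $S_k$, the inequality*
$$P_k+aN(S_k)\le D\,A(S_k)\sqrt{P_k-P_{k+1}}$$
*holds for at most $D^2|T|/a$ indices $k<K$.*

**Lemma 3.3.** *W.h.p., for all $|U|\le2K$,*
$$\sup_{\beta\in\mathbb R^U}\|(E_n-E)x_U\psi_\tau(y-x^T\beta)\|\le C\delta,$$
*and $l_n-l$ is $C\delta$-Lipschitz on $\mathbb R^U$. Given an integrable function $z$ of one observation, both statements also hold with $y$ replaced by $y-\theta z$, uniformly in $\theta\in\mathbb R$. Moreover,*
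$$\|\hat\beta_U-\beta_U\|\le C\delta,\qquad l(\hat\beta_U)-l(\beta_U)\le C\delta^2,\qquad l_n(\beta_U)-l_n(\hat\beta_U)\le C\delta^2.$$

### 3.2 $K$-step quantile forward regression with bounded covariates

With bounded covariates, we control the kinks by counting small residuals.

**Lemma 3.4.** *Under assumptions 1–4, w.h.p., for all $|S|<K$,*
$$\Delta(S)+\nu N(S)\le CA(S)\sqrt{\Gamma(S)}+C\delta\sqrt{N(S)}.$$

**Theorem 3.1.** *Under assumptions 1–4, there are constants $c,C$ and an integer $C_0$ with the following property. If $s\ge1$, $C_0s\le K\le p$ and $K^{3/2}\eta\le c$, then with probability at least $1-q^{-K}$,*
$$l(\hat\beta_{S_K})\le l_s^*+C\left(\frac{K\log q}{n}+\frac{K^3\log^2q}{n^2}\right).$$

The second remainder term is at most the first when $K^2\eta\le1$.

### 3.3 $K$-step quantile forward regression with Gaussian-type covariates

The next lemma is the comparison principle. Up to errors with a small sum of squares, the selected covariate has a population slope comparable to that of any competitor in $T$.

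**Lemma 3.5.** *Under assumptions 1–3 and 5, there are nonnegative random variables $e(j|S)$ for $j\notin S$, and $e'(j|S)$ for $j\in T\setminus S$, such that the following hold w.h.p.*

*(i) For all distinct $j_1,\dots,j_K$ and all $|S|<K$,*
$$\sum_{k=1}^Ke(j_k|\{j_1,\dots,j_{k-1}\})^2\le CK\eta,\qquad\sum_{j\in T\setminus S}e'(j|S)^2\le CK\eta.$$

*(ii) If $|S|<K$ and $\hat\jmath\notin S$ minimizes $l_n(\hat\beta_{S\cup\hat\jmath})$, then for all $j\in T\setminus S$,*
$$|\partial_jl(\beta_S)|\le C\{|\partial_{\hat\jmath}l(\beta_S)|+e(\hat\jmath|S)+e'(j|S)\}.$$

This yields our main result.

**Theorem 3.2.** *Under assumptions 1–3 and 5, there are constants $c,C$ and an integer $C_0$ with the following property. If $s\ge1$, $C_0s\le K\le p$ and $K\eta\le c$, then with probability at least $1-q^{-K}$,*
$$l(\hat\beta_{S_K})\le l_s^*+C\,\frac{K\log q}{n}.$$

*Remark 3.1.* The assumptions include the linear model with $x\sim N(0,I)$, normal errors, and an $s$-sparse coefficient vector $\beta_0$ with $\|\beta_0\|\le1$. In that model, the excess loss is at least $c\min(1,\|\beta-\beta_0\|^2)$. The standard minimax lower bound for the squared error is of order $s\log(p/s)/n$; see Raskutti et al. (2011). Hence theorem 3.2 with $K=C_0s$ is rate optimal whenever $\log(p/s)\asymp\log q$, for instance when $p\ge n$ and $s\le p^{1-\epsilon}$. In this regime, its sample size requirement is also optimal up to a constant.

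### 3.4 $t$-threshold quantile forward regression and the information criterion

Neither stopping rule needs to know $s$.

**Theorem 3.3.** *Let assumptions 1–3 hold with $K=\bar K$, and suppose that one of the following holds.*

*(a) Assumption 4 holds, $\bar K^2\eta\le c$, and $\hat K$ is given by either stopping rule.*

*(b) Assumption 5 holds with $K=\bar K$, $\bar K\eta\le c$, and $\hat K$ is given by the information criterion.*

*There is a constant $C_1$ such that, for $t\ge C_1\eta$, with probability at least $1-2/q$,*
$$l(\hat\beta_{S_{\hat K}})\le\min_{1\le s\le\bar K/C_0}\{l_s^*+Cst\}.$$
*If the conditional $\tau$-quantile is linear and $s$-sparse for some $1\le s\le\bar K/C_0$, then $\hat K\le Cs$ on the same event.*

The discussion of the threshold rule in Chen (2022) takes $\hat K=O(s)$ as a high-level assumption. In a sparse model, theorem 3.3 proves it.

## 4 Asymptotic analysis for $K$-step quantile forward regression

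We now let $p,s,K$ vary with $n$, keeping the constants in the assumptions fixed.

**Corollary 4.1.** *Suppose that the conditions of theorem 3.1 or theorem 3.2 hold and that $\delta\to0$.*

*(i) (Asymptotic efficacy) If $Ey^2$ is bounded, then $P(l_n(\hat\beta_{S_K})-l_s^*\le\epsilon)\to1$ for every $\epsilon>0$.*

*(ii) (Consistency) If the conditional $\tau$-quantile is $x^T\beta_0$ with $\beta_0$ being $s$-sparse, then $\|\hat\beta_{S_K}-\beta_0\|=O_p(\delta)$.*

*Proof.* The vectors $\beta_S$ are uniformly bounded, as shown in appendix A.1. Lemma 3.3 therefore gives
$$|(l_n-l)(\hat\beta_{S_K})|\le|(l_n-l)(0)|+O_p(\delta)=o_p(1),$$
and (i) follows from the theorems. For (ii), $\beta_0$ minimizes $l$ globally, so $l_s^*=l(\beta_0)$. Apply inequality (2) of the appendix with $U=S_K\cup\operatorname{supp}\beta_0$. □

Conditions (1) imply that $K\ge C_0s$ eventually and that $K^{3/2}\eta\to0$. Thus part (i) contains the efficacy theorem of Chen (2022). Part (ii) concerns the true coefficient vector, whereas theorem 4.1 of that paper concerns the pseudo-true vector of the selected model.

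## 5 Conclusion

Quantile forward regression matches the best $s$-sparse predictor after $O(s)$ steps, without smoothing, sample splitting or correct specification. For Gaussian-type covariates, it attains the rate $s\log q/n$ throughout the range in which that rate is small.

Two questions remain. First, for general bounded covariates and $s\gg\eta^{-1/2}$, we do not know whether the term $s^3\eta^2$ is necessary. Second, we have not optimized the constants, and the constant $C_1$ in the stopping rules depends on the bounds in the assumptions.

## A Proofs

### A.1 Proof of lemma 3.1

We first record some facts that are used throughout. Let $|U|\le2K$. On $\mathbb R^U$, the convex function $l$ has gradient
$$\nabla_Ul(\beta)=E[x_U\{F(x^T\beta|x_U)-\tau\}],$$
where $F$ is the conditional distribution function. This gradient is $M$-Lipschitz with $M=\bar f\bar\lambda$. Also $l(\beta_U+v)-l(\beta_U)\le\bar fE(x^Tv)^2/2$ for $v\in\mathbb R^U$, so assumption 3 gives $Ex_Ux_U^T\succeq(2\mu/\bar f)I$.

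For $\beta\in\mathbb R^U$ and $d=\|\beta-\beta_U\|$, convexity and assumption 3 give
$$l(\beta)-l(\beta_U)\ge\mu d\min(d,1),\qquad\|\nabla_Ul(\beta)\|\ge\mu\min(d,1). \tag{2}$$
Taking $\beta=0$ shows that $\|\beta_U\|\le R:=\max(1,\bar c/\mu)$. Hence, with $\mu_1=\mu/(2R)$,
$$l(\beta)-l(\beta_U)\ge\mu_1d^2,\qquad\|\nabla_Ul(\beta)\|\ge\mu_1d\qquad\text{if }\|\beta\|\le R. \tag{3}$$

Now take $U=S\cup T$. A convex function with an $M$-Lipschitz gradient satisfies
$$l(b)-l(\beta_S)-\langle\nabla_Ul(\beta_S),b-\beta_S\rangle\ge\frac1{2M}\|\nabla_Ul(b)-\nabla_Ul(\beta_S)\|^2$$
(Nesterov, 2004, theorem 2.1.5). The left side equals $-\Delta(S)-\sum_{j\in T\setminus S}b_j\partial_jl(\beta_S)$. The two gradients on the right are supported on the disjoint sets $S\setminus T$ and $T\setminus S$. By (3), the right side is at least
$$\frac{\mu_1^2}{2M}\left(\|b-\beta_U\|^2+\|\beta_S-\beta_U\|^2\right)\ge\frac{\mu_1^2}{4M}\|b-\beta_S\|^2\ge\frac{\mu_1^2}{4M}N(S).$$
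This proves the first claim with $\nu=\mu_1^2/(4M)$.

For the second claim, let $b'$ be $b$ with its coordinates in $T\setminus S$ set to zero. Then $b'\in\mathbb R^S\cap\mathbb R^T$ and $\|b'\|\le R$. By (3) and $\nabla_Tl(b)=0$,
$$\Delta(S)+\mu_1\|b'-\beta_S\|^2\le l(b')-l(b)\le MN(S)/2.$$
Since $\|b-\beta_S\|^2=N(S)+\|b'-\beta_S\|^2$, the claim follows. □

### A.2 Proof of lemma 3.2

For $v>0$, define the nonincreasing function
$$h(v)=\max_{J\subseteq T}\frac{\sum_{j\in J}|b_j|}{v+a\sum_{j\in J}b_j^2}.$$
Each index that satisfies the inequality has
$$1\le D^2h(P_k)^2(P_k-P_{k+1})\le D^2\int_{P_{k+1}}^{P_k}h(v)^2dv.$$
For $u>0$, we have $h(v)>u$ exactly when $v<\sum_{j\in T}(|b_j|/u-ab_j^2)_+$. Therefore
$$\int_0^\infty h(v)^2dv=\sum_{j\in T}\int_0^\infty2u\,(|b_j|/u-ab_j^2)_+\,du\le|T|/a.$$
The intervals $(P_{k+1},P_k)$ are disjoint, so summing proves the lemma. □

### A.3 Proof of lemma 3.3

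We use a self-normalized form of the classical Vapnik–Chervonenkis inequality. Let $a$ be a square-integrable function of one observation, and let $u$ be an $\mathbb R^d$-valued function of it, with $d\le CK$. Consider all functions $h=a1(u\in\mathcal A)$, where $\mathcal A$ is $\mathbb R^d$ or an intersection of two open or closed half-spaces. W.h.p., all of them satisfy
$$|(E_n-E)h|\le C\{K\eta\,(E_n+E)h^2\}^{1/2}. \tag{4}$$

To prove (4), let $E_n'$ be the average over an independent sample. For each $h$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$, both $|(E_n'-E)h|\le2\sqrt{Eh^2/n}$ and $E_n'h^2\le4Eh^2$. Thus, for $r>0$,
$$\begin{aligned}
&P\left(\exists h:\sqrt n|(E_n-E)h|>2\sqrt{Eh^2}+r\sqrt{E_nh^2+4Eh^2}\right)\\
&\quad\le2P\left(\exists h:\sqrt n|(E_n-E_n')h|>r\sqrt{(E_n+E_n')h^2}\right)\le4(2n+1)^{2d+2}e^{-r^2/4}.
\end{aligned}$$
The last step randomly swaps paired observations and applies Sauer's lemma and Hoeffding's inequality. Taking $r^2=CK\log q$ gives (4).

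For each $U$, choose a $1/2$-net of the unit sphere of $\mathbb R^U$ with at most $5^{2K+1}$ points, and let $v$ be one of these points.

- Under assumption 4, $(x^Tv)^2\le CK$ and $E(x^Tv)^2\le\bar\lambda$. Bernstein's inequality gives $E_n(x^Tv)^2\le C(1+K^2\eta)$ w.h.p.
- Under assumption 5, $x^Tv$ has bounded sub-Gaussian norm. Hence $E_n(x^Tv)^2\le C(1+K\eta)\le C$ w.h.p.

Apply (4) with $a=x^Tv$ and $u=(y,z,x_U)$, and take a union bound over $U$ and $v$. This proves the first bound, uniformly in $\theta$. Integrating along line segments gives the Lipschitz statement.

Since $\hat\beta_U$ minimizes $l_n$, the Lipschitz statement implies $\|\nabla_Ul(\hat\beta_U)\|\le C\delta$. By (2) and $\delta\le c$, we obtain $\|\hat\beta_U-\beta_U\|\le C\delta$. Smoothness of $l$ then bounds $l(\hat\beta_U)-l(\beta_U)$. Finally, the Lipschitz statement and $l(\beta_U)\le l(\hat\beta_U)$ bound $l_n(\beta_U)-l_n(\hat\beta_U)$. □

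### A.4 Proof of lemma 3.4

Apply (4) with $a=1$ to the slabs $\{|y-x^T\beta|\le h\}$, each of which has probability at most $2\bar fh$. Solving the resulting quadratic inequality shows that, w.h.p.,
$$E_n1(|y-x^T\beta|\le h)\le C(h+K\eta)$$
for all $|S|\le K$, $\beta\in\mathbb R^S$ and $h\ge0$.

The identity of Knight (1998) implies
$$\rho_\tau(r-v)\le\rho_\tau(r)-v\psi_\tau(r)+|v|1(|r|\le|v|).$$
Put $\hat g_j=E_nx_j\psi_\tau(y-x^T\hat\beta_S)$. Adding $\theta$ to coordinate $j\notin S$ of $\hat\beta_S$ gives
$$\Gamma(S)\ge\theta\hat g_j-C|\theta|(|\theta|+K\eta).$$
Optimizing over $\theta$ yields $|\hat g_j|\le C\sqrt{\Gamma(S)}+CK\eta$.

Lemma 3.3 with $U=S\cup T$, together with the Lipschitz continuity of $\nabla_Ul$, gives
$$\sum_{j\in T\setminus S}\{\hat g_j+\partial_jl(\beta_S)\}^2\le C\delta^2.$$
Insert the last two bounds in lemma 3.1, and use $K\eta A(S)\le K^{3/2}\eta\sqrt{N(S)}\le\delta\sqrt{N(S)}$. □

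### A.5 Proof of theorem 3.1

Let $T$ attain $l_s^*$, and work on the events of lemmas 3.3 and 3.4. Write $\Delta_k=\Delta(S_k)$, $N_k=N(S_k)$ and $A_k=A(S_k)$. By lemma 3.3, it is enough to prove $\Delta_K\le C_*\delta^2$ for some constant $C_*$.

Suppose that this fails. Since $\Delta_k$ is nonincreasing, lemma 3.1 gives $N_k\ge cC_*\delta^2$ for all $k\le K$. We can therefore choose $C_*$ so large that each error term of the form $C\delta\sqrt{N_k}+C\delta^2$ below is at most $\nu N_k/4$.

Let $\hat\Delta_k=l_n(\hat\beta_{S_k})-l_n(b)$. By lemmas 3.1 and 3.3,
$$|\hat\Delta_k-\Delta_k|\le C\delta\|\beta_{S_k}-b\|+C\delta^2\le\nu N_k/4.$$
Hence $P_k=\hat\Delta_k+\nu N_k/4$ satisfies
$$0<P_k\le\Delta_k+\nu N_k/2,\qquad P_k-P_{k+1}\ge\Gamma(S_k)\ge0.$$
Lemma 3.4 now gives, for every $k<K$,
$$P_k+\nu N_k/4\le\Delta_k+3\nu N_k/4\le CA_k\sqrt{P_k-P_{k+1}}.$$
By lemma 3.2, $K\le4C^2s/\nu$. This contradicts $K\ge C_0s$ when $C_0$ is large. □

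### A.6 Proof of lemma 3.5

Write $x_j=\chi(\gamma_j)$ in both cases of assumption 5, taking $\chi$ to be the identity in the Gaussian case. For $|S|<2K$ and $j\notin S$, let $\gamma_{j|S}$ be the population regression residual of $\gamma_j$ on $\gamma_S$, scaled to unit variance. Put $w_{j|S}=\chi(\gamma_{j|S})$.

The variable $\gamma_{j|S}$ is independent of $x_S$, and $(x_S,\gamma_{j|S})$ generates the same $\sigma$-field as $x_{S\cup j}$. By the eigenvalue bounds in appendix A.1 and assumption 2, there is $\sigma_{j|S}\in[c,C]$ such that $x_j-\sigma_{j|S}w_{j|S}$ is linear in $x_S$. Define
$$g_{j|S}=E[w_{j|S}\psi_\tau(y-x^T\beta_S)]=-\partial_jl(\beta_S)/\sigma_{j|S}.$$
Then $|g_{j|S}|\le1$, and it suffices to prove (ii) with $g$ in place of the partial derivatives.

A *chain* is a sequence $U_k=U_{k-1}\cup j_k$, $k=1,\dots,m$, with $j_k\notin U_{k-1}$ and $|U_m|\le2K$. Bold letters denote the samples of the corresponding variables.

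**Step 1: copies that are independent of the response.** We use the transformation of Rosenblatt (1952). The estimate (5) below is an exponential form of the transport argument behind the Gaussian inequalities of Maurey (1991) and Talagrand (1996).

Given $(y,x_S)$, the variable $\gamma_{j|S}$ has density $h\varphi$, where
$$h(\gamma_{j|S})=\frac{f(y|x_{S\cup j})}{f(y|x_S)}.$$
Define
$$V(u)=\Phi^{-1}\left(\int_{-\infty}^uh\varphi\right),\qquad\zeta_{j|S}=V(\gamma_{j|S}).$$
Then $\zeta_{j|S}$ is standard normal, is independent of $(y,x_S)$, and is a function of $(y,x_{S\cup j})$.

On the open interval $I$ where $V$ is finite, $V$ is locally absolutely continuous and $\varphi(V)V'=h\varphi$ almost everywhere. Therefore
$$\begin{aligned}
E\left[h(\gamma_{j|S})^{-1/2}e^{(\gamma_{j|S}-\zeta_{j|S})^2/8}\,\middle|\,y,x_S\right]
&=\int_I\sqrt{\varphi(u)\varphi(V)V'}\;e^{(u-V)^2/8}du\\
&=\int_I\varphi\left(\frac{u+V}2\right)\sqrt{V'}\,du\\
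&\le\int_I\varphi\left(\frac{u+V}2\right)\frac{1+V'}2\,du\le1.
\end{aligned}\tag{5}$$

For a chain, put $Q=\sum_k(\gamma_{j_k|U_{k-1}}-\zeta_{j_k|U_{k-1}})^2$. To bound $Q$ we may assume $U_0=\emptyset$, because extending the chain backwards only increases $Q$. Let $f_y$ be the marginal density of $y$, and let $\Lambda=f(y|x_{U_m})/f_y(y)$. Iterating (5) gives $E[e^{Q/8}\Lambda^{-1/2}]\le1$. By Hölder's inequality,
$$E\Lambda^{1/3}\le\bar f^{1/3}\int f_y^{2/3}\le\bar f^{1/3}(1+E|y|)^{2/3}\left(\int\frac{dv}{(1+|v|)^2}\right)^{1/3}\le C,$$
and hence
$$Ee^{Q/20}\le\left(E[e^{Q/8}\Lambda^{-1/2}]\right)^{2/5}\left(E\Lambda^{1/3}\right)^{3/5}\le C.$$
Since $K\log q\le n$, Chernoff's inequality and a union bound show that, w.h.p.,
$$(E_n+E)Q\le C\quad\text{for every chain}. \tag{6}$$
This bound does not grow with the length of the chain.

We also need joint copies for the competitors. For $|S|<K$, order $T\setminus S$ to form a chain starting at $S$. There is a nonrandom matrix $B$ such that
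$$(\gamma_{j|S})_{j\in T\setminus S}=B(\gamma_{j_k|U_{k-1}})_k.$$
The correlation matrix $\Omega=BB^T$ satisfies $\|\Omega\|\le C$. In the Gaussian case this follows from the eigenvalue bounds, and in the other case $B=I$. Define
$$(\zeta'_{j|S})_{j\in T\setminus S}=B(\zeta_{j_k|U_{k-1}})_k.$$
The variables $\zeta_{j_k|U_{k-1}}$ are i.i.d. standard normal and jointly independent of $(y,x_S)$. Thus each $\zeta'_{j|S}$ is standard normal and independent of $(y,x_S)$. Moreover,
$$\sum_{j\in T\setminus S}(\gamma_{j|S}-\zeta'_{j|S})^2\le CQ. \tag{7}$$

**Step 2: increments of the conditional density.** Let $H$ be the Sobolev space on $\mathbb R$ with norm $\|u\|_H^2=\int(u^2+u'^2)$, so that $\|u\|_\infty\le\|u\|_H$. Put
$$\phi_{j|S}=f(\cdot|x_{S\cup j})-f(\cdot|x_S),\qquad\kappa_{j|S}^2=E\|\phi_{j|S}\|_H^2.$$
We claim that, for every chain and every $|S|<K$,
$$\sum_k\kappa_{j_k|U_{k-1}}^2\le C,\qquad\sum_{j\in T\setminus S}\kappa_{j|S}^2\le C. \tag{8}$$
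Along a chain, $f(\cdot|x_{U_k})$ is an $H$-valued martingale with second moment at most $\bar f+\bar f_1$. Orthogonality of its increments gives the first bound.

For the second bound we use a known Hermite expansion argument; see Guo and Zhang (2022). Given $x_S$, the increment $\phi_{j|S}$ is a centered $H$-valued function of $\gamma_{j|S}$. Let $\alpha_{jr}\in H$, $r\ge1$, be its coefficients in the orthonormal Hermite basis. With $j$ and $j'$ ranging over $T\setminus S$,
$$E\Big[\Big\|\sum_j\phi_{j|S}\Big\|_H^2\,\Big|\,x_S\Big]=\sum_{r\ge1}\sum_{j,j'}(\Omega_{jj'})^r\langle\alpha_{jr},\alpha_{j'r}\rangle_H\le\|\Omega\|\sum_{r,j}\|\alpha_{jr}\|_H^2.$$
Here we used Schur's bound: entrywise multiplication by a correlation matrix does not increase the operator norm. It follows that
$$\sum_j\kappa_{j|S}^2=E\Big\langle f(\cdot|x_{S\cup T}),\sum_j\phi_{j|S}\Big\rangle_H\le C\Big(\sum_j\kappa_{j|S}^2\Big)^{1/2},$$
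which proves the second bound.

**Step 3: a common profile.** For $\mathbf v\in\mathbb R^n$, define
$$\mathcal L_S(\mathbf v)=\min_{\beta\in\mathbb R^S}\frac1n\sum_{i=1}^n\rho_\tau(v_i-x_i^T\beta).$$
This function is convex and $n^{-1/2}$-Lipschitz. Let $\chi$ act coordinatewise, and put
$$\Psi_S(\theta)=E_{\mathbf u}\,\mathcal L_S(\mathbf y-\theta\chi(\mathbf u)),$$
where only the auxiliary vector $\mathbf u\sim N(0,I_n)$ is averaged out. The function $\Psi_S$ is even and depends only on $(\mathbf y,\mathbf x_S)$.

Given $\mathbf x_S$, the vector $\mathbf y$ has a density, so the convex function $\mathcal L_S$ is almost surely differentiable at $\mathbf y$. By dominated convergence and evenness,
$$\Psi_S'(0)=0\quad\text{almost surely}. \tag{9}$$

Define
$$\xi_S(\mathbf u)=\sqrt n\,\sup_{\theta\ne0}\frac{|\mathcal L_S(\mathbf y-\theta\chi(\mathbf u))-\Psi_S(\theta)|}{|\theta|}.$$
This is a $C$-Lipschitz function of $\mathbf u$. To bound it, consider
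$$D_\theta(\mathbf u)=\sqrt n\,\{\mathcal L_S(\mathbf y-\theta\chi(\mathbf u))-\mathcal L_S(\mathbf y)\}/\theta.$$
By convexity, $D_\theta$ is nondecreasing in $\theta\ne0$. It is $C$-Lipschitz in $\mathbf u$, and its mean lies in $[-\sqrt n,\sqrt n]$.

Group the values of $\theta$ by the integer part of this mean. There are at most $2\sqrt n+2$ groups. Within each group, the supremum and the infimum of $D_\theta$ are $C$-Lipschitz in $\mathbf u$. By monotone convergence, their means differ by at most one. Consequently, $\xi_S$ is at most one plus the largest absolute value of $4\sqrt n+4$ centered $C$-Lipschitz functions of $\mathbf u$. Gaussian concentration gives, for every $(\mathbf y,\mathbf x_S)$,
$$E_{\mathbf u}e^{c\xi_S^2}\le q^C,\qquad E_{\mathbf u}\xi_S^2\le C\log q. \tag{10}$$

We deduce that w.h.p., for every chain of length $K$ starting at $\emptyset$ and every $|S|<K$,
$$\sum_{k=1}^K\xi_{U_{k-1}}(\boldsymbol\zeta_{j_k|U_{k-1}})^2\le CK\log q,\qquad\sum_{j\in T\setminus S}\xi_S(\boldsymbol\zeta'_{j|S})^2\le CK\log q. \tag{11}$$
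For the first sum, fix the chain. The vector $\boldsymbol\zeta_{j_k|U_{k-1}}$ is standard normal and independent of $(\mathbf y,\mathbf x_{U_{k-1}})$, which determines all earlier terms. Iterating (10) bounds the exponential moment of the sum by $q^{CK}$, and Chernoff's inequality applies.

For the second sum, fix $S$ and condition on $(\mathbf y,\mathbf x_S)$. Since $\|B\|\le C$, the square root of the sum is a $C$-Lipschitz function of the independent standard normal variables from step 1. Its mean is at most $C\sqrt{K\log q}$ by (10), so Gaussian concentration applies. A union bound over chains and sets gives (11).

**Step 4: proof of (i).** Fix $|S|<K$ and $j\notin S$. Let $\zeta$ be $\zeta_{j|S}$ or, when $j\in T$, either $\zeta_{j|S}$ or $\zeta'_{j|S}$. Write $z=\chi(\zeta)$ and $w=w_{j|S}$, and set
$$e=\frac{\xi_S(\boldsymbol\zeta)}{\sqrt n}+\delta\{(E_n+E)(w-z)^2\}^{1/2}+\delta\kappa_{j|S}.$$
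The two choices of $\zeta$ define $e(j|S)$ and $e'(j|S)$. Since $\chi$ is Lipschitz and $\delta^2=K\eta$, part (i) follows from (6), (7), (8) and (11).

**Step 5: expansion of the refitted loss.** We show that there is a constant $c_1>0$ such that, w.h.p., for all choices in step 4 and all $|\theta|\le c_1$,
$$\left|\mathcal L_S(\mathbf y-\theta\mathbf w)-\Psi_S(\theta)+\theta g_{j|S}\right|\le C|\theta|\,(e+\kappa_{j|S}|\theta|). \tag{12}$$
There are at most $q^{CK}$ choices, so we may treat one at a time.

For $\beta\in\mathbb R^S$ and $r=y-x^T\beta$, put
$$G_{\beta,\theta}=\rho_\tau(r-\theta w)-\rho_\tau(r-\theta z)=-\theta\int_0^1(w-z)\,\psi_\tau\big(r-\theta z-v\theta(w-z)\big)\,dv.$$
Apply (4) with $a=w-z$ and $u=(y,w,z,x_S)$. Uniformly in $\beta$ and $\theta$,
$$|(E_n-E)G_{\beta,\theta}|\le C|\theta|\,\delta\{(E_n+E)(w-z)^2\}^{1/2}. \tag{13}$$

The variable $z$ is independent of $(y,x_S)$, and $(x_S,z)$ has the same law as $(x_S,w)$. Therefore
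$$\partial_\theta EG_{\beta,\theta}=E\left[w\{F(x^T\beta+\theta w|x_{S\cup j})-F(x^T\beta+\theta w|x_S)\}\right].$$
At $(\beta,\theta)=(\beta_S,0)$, this equals $-g_{j|S}$, because $w$ is centered and independent of $x_S$. The difference of the two distribution functions is $\|\phi_{j|S}\|_\infty$-Lipschitz. The Cauchy–Schwarz inequality, the independence of $w$ and $x_S$, and $Ew^4\le C$ now give
$$|EG_{\beta,\theta}+\theta g_{j|S}|\le C|\theta|\,\kappa_{j|S}(\|\beta-\beta_S\|+|\theta|). \tag{14}$$

Let $\beta^w$ and $\beta^z$ attain $\mathcal L_S(\mathbf y-\theta\mathbf w)$ and $\mathcal L_S(\mathbf y-\theta\mathbf z)$. By the Lipschitz statement in lemma 3.3, the population loss with response $y-\theta w$ has a gradient on $\mathbb R^S$ of norm at most $C\delta$ at $\beta^w$. This gradient differs from $\nabla_Sl(\beta^w)$ by at most $C|\theta|$, because the density of $y$ given $(x_S,w)$ is at most $\bar f$. The same reasoning applies to $z$. For small $c_1$ and $\delta$, inequality (2) yields
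$$\|\beta^w-\beta_S\|+\|\beta^z-\beta_S\|\le C(\delta+|\theta|).$$
By the optimality of $\beta^w$ and $\beta^z$,
$$E_nG_{\beta^w,\theta}\le\mathcal L_S(\mathbf y-\theta\mathbf w)-\mathcal L_S(\mathbf y-\theta\mathbf z)\le E_nG_{\beta^z,\theta}.$$
Combining these two displays with (13), (14) and the definition of $\xi_S$ proves (12).

**Step 6: proof of (ii).** Fix $j\in T\setminus S$, and omit $S$ from the subscripts of $g$, $w$, $\sigma$ and $\kappa$. Let $\hat\theta$ be $\sigma_{\hat\jmath}$ times coordinate $\hat\jmath$ of $\hat\beta_{S\cup\hat\jmath}$. The selection rule gives
$$\mathcal L_S(\mathbf y-\hat\theta\mathbf w_{\hat\jmath})=l_n(\hat\beta_{S\cup\hat\jmath})\le\mathcal L_S(\mathbf y-\theta\mathbf w_j)\quad\text{for all }\theta. \tag{15}$$
By (3), $\|\beta_{S\cup\hat\jmath}-\beta_S\|\le|\partial_{\hat\jmath}l(\beta_S)|/\mu_1$. Together with lemma 3.3, this gives
$$|\hat\theta|\le C(\delta+|g_{\hat\jmath}|). \tag{16}$$
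There are three cases.

If $|\hat\theta|>c_1$, then (16) and the smallness of $\delta$ give $|g_{\hat\jmath}|\ge c$. The claim follows from $|g_j|\le1$.

If $0<|\hat\theta|\le c_1$, choose $\theta=\pm\hat\theta$ so that $\theta g_j\ge0$, and apply (12) to both sides of (15). Since $\Psi_S$ is even, the terms $\Psi_S(\hat\theta)$ and $\Psi_S(\theta)$ cancel. Dividing by $|\hat\theta|$ leaves
$$|g_j|\le|g_{\hat\jmath}|+C\{e(\hat\jmath|S)+e'(j|S)\}+C|\hat\theta|(\kappa_{\hat\jmath}+\kappa_j).$$
By (16), (8) and the definitions of $e$ and $e'$, the last term is at most $C\{|g_{\hat\jmath}|+e(\hat\jmath|S)+e'(j|S)\}$.

If $\hat\theta=0$, the left side of (15) is $\Psi_S(0)$. Apply (12) to the right side with $\theta g_j\ge0$, divide by $|\theta|$, and let $\theta\to0$. By (9), $|g_j|\le Ce'(j|S)$. □

### A.7 Proof of theorem 3.2

Use the notation of appendix A.5, and work on the events of lemmas 3.3 and 3.5. Suppose that $\Delta_K>C_*\delta^2$. As before, $N_k\ge cC_*\delta^2$ for all $k\le K$.

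Let $\hat\jmath_k$ be the index added to $S_k$. By lemma 3.5(i), at least $K/2$ indices $k<K$ satisfy $e(\hat\jmath_k|S_k)\le C\sqrt\eta$. For these indices, lemmas 3.1 and 3.5 and the Cauchy–Schwarz inequality give
$$\Delta_k+\nu N_k\le CA_k|\partial_{\hat\jmath_k}l(\beta_{S_k})|+CA_k\sqrt\eta+C\delta\sqrt{N_k}.$$
Since $A_k\sqrt\eta\le\delta\sqrt{N_k}$, the last two terms sum to at most $\nu N_k/2$ when $C_*$ is large.

Smoothness of the population loss gives $\Delta_k-\Delta_{k+1}\ge|\partial_{\hat\jmath_k}l(\beta_{S_k})|^2/(2M)$. Hence at least $K/2$ indices satisfy
$$\Delta_k+\nu N_k/2\le CA_k\sqrt{\Delta_k-\Delta_{k+1}}.$$
Lemma 3.2 with $P_k=\Delta_k$ yields $K/2\le2C^2s/\nu$, which is a contradiction when $C_0$ is large. Thus $\Delta_K\le C_*\delta^2$, and lemma 3.3 completes the proof. □

### A.8 Proof of theorem 3.3

In both cases, $\delta^2\le2k\eta$ when $K=k\le\bar K$. For each $1\le k\le\bar K$, take the event of lemma 3.3 with $K=k$. When $k=C_0s$, also take the other events in the proof of theorem 3.1 or 3.2 for that $s$. The total failure probability is at most $\sum_{k\ge1}q^{-k}\le2/q$.

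Put $L_k=l(\beta_{S_k})$ and $\hat L_k=l_n(\hat\beta_{S_k})$. For $0\le k\le m\le\bar K$ with $m\ge1$, lemma 3.3 and (3) give
$$\begin{aligned}
|(\hat L_k-\hat L_m)-(L_k-L_m)|&\le C\sqrt{m\eta}\,\|\beta_{S_k}-\beta_{S_m}\|+Cm\eta\\
&\le\tfrac12(L_k-L_m)+Cm\eta.
\end{aligned}\tag{17}$$
Fix $s$ and put $k_*=C_0s$, so that $L_{k_*}\le l_s^*+Cs\eta$.

*Case $\hat K\ge k_*$.* Both rules imply $\hat L_{k_*}-\hat L_{\hat K}\ge t(\hat K-k_*)$. By (17),
$$t(\hat K-k_*)\le\tfrac32(L_{k_*}-L_{\hat K})+C\hat K\eta. \tag{18}$$
For $t\ge C_1\eta$ with $C_1$ large, it follows that
$$l(\hat\beta_{S_{\hat K}})\le L_{\hat K}+C\hat K\eta\le L_{k_*}+tk_*\le l_s^*+Cst.$$
If the conditional quantile is linear and $s$-sparse, then $L_{\hat K}\ge l_s^*$, and (18) gives $\hat K\le Cs$.

*Case $\hat K<k_*$.* The bound on $\hat K$ is immediate, and $l(\hat\beta_{S_{\hat K}})\le L_{\hat K}+Ck_*\eta$. It remains to bound $L_{\hat K}$.

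For the information criterion, $\hat L_{\hat K}-\hat L_{k_*}\le tk_*$. By (17), $L_{\hat K}\le L_{k_*}+Ctk_*\le l_s^*+Cst$.

For the threshold rule, $\Gamma(S_{\hat K})\le t$. Apply lemma 3.4 with $K=k_*$ and with $T$ attaining $l_s^*$, and write $N=N(S_{\hat K})$. This gives
$$L_{\hat K}-l_s^*\le C\sqrt{stN}-\nu N\le Cst.\qquad□$$
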